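# A Short Proof of the Approximation Bounds for Discrete Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Li and Zhang proved that a polynomial of fixed degree $d\ge2$ in $n$ binary variables can be maximized in randomized polynomial time with relative approximation ratio $\Omega(n^{-(d-2)/2})$. We give a short proof of this theorem, with a better constant. As in their work, the bilinear case is handled by the algorithm of Alon and Naor. The rest of our argument uses the orthogonality of a Hadamard matrix, one inclusion–exclusion identity, and coordinatewise rounding. For odd $d\ge3$ we improve the relative ratio to $\Omega(n^{-(d-3)/2})$. We also recover their bounds for homogeneous objectives that are square-free in the binary variables. When spherical variables are present, Nesterov's algorithm replaces that of Alon and Naor.

**Keywords:** binary polynomial optimization; approximation algorithm; relative approximation ratio; polarization; Hadamard matrix.

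**Mathematics Subject Classification:** 90C10, 90C11, 90C59, 15A69.

## 1 Introduction

The subject of this paper is Problem $(P)$: maximize a real polynomial $p$ of fixed degree $d$ over $\{1,-1\}^n$. Maximum cut is a quadratic instance, and hypergraph covering and constraint satisfaction supply instances of higher degree. The problem is NP-hard for $d\ge2$, so one looks for approximate solutions.

In degree two, semidefinite programming gives constant ratios for maximum cut (Goemans and Williamson [3]), for positive semidefinite forms (Nesterov [9]) and for bilinear forms (Alon and Naor [2]). Khot and Naor [8] obtained the ratio $\Omega(\sqrt{\ln n/n})$ for square-free cubic forms. He, Li and Zhang [6] treated every fixed degree. Their Theorem 3.1 gives the ratio $\Omega((n_1\cdots n_{d-2})^{-1/2})$ for multi-linear forms. Building on it, their Theorem 3.14 shows that Problem $(P)$ with $d\ge 2$ has relative approximation ratio
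$$\tau_P=\frac{\ln(1+\sqrt2)}{2(1+e)\pi^{d-1}}\,(d+1)!\,d^{-2d}\,(n+1)^{-\frac{d-2}{2}}. \tag{1}$$

The multi-linear bound in [6] is proved by induction: two arguments are merged and later separated by Gaussian rounding. For (1), the polynomial is homogenized with an extra coordinate, which must eventually be returned to the value $1$. That step uses biased and unbiased random signs, a polarization with unequal weights, and a case distinction on the size of the minimum of $p$.

We avoid these constructions as follows.

1. We fix all but two arguments of the multi-linear form at rows of a Hadamard matrix. By orthogonality, some choice loses at most $\sqrt{n_k}$ in the $k$-th argument.
2. We polarize over subsets instead of signs. Then $p$ is evaluated only at averages of binary vectors, and these lie in the cube.
3. The values of $p$ at these averages, together with the value $0$, lie between the minimum of $p$ and the value of our output. So an estimate on absolute values already gives the relative ratio, and the sign of the form can be ignored.

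The tools are not new. Fixing an argument at a sign vector and solving the remaining bilinear problem is the method of Khot and Naor [8], in the direct form described by Hsieh, Kothari, Pesenti and Trevisan [7, Section 2.5]. For related sampling results see [5], and for explicit hitting sets in place of sampling see [4, 7]. The rows of a Hadamard matrix form the standard pairwise independent sample space. Anti-concentration arguments such as those in [7, 8] gain a logarithmic factor, which is not part of (1) and which we do not pursue.

Polarization over subsets is classical (see [11]). Aaronson, Ambainis, Iraids, Kokainis and Smotrovs [1, Theorem 4 and Appendix C] used it to bound the homogenized form of a bounded polynomial, and O'Donnell and Zhao [10] proved a bound of the same kind. Our contribution is to combine these tools into a short proof of the theorems of [6], and to note the improvement in odd degree.

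Section 2 fixes the models, Section 3 states the results, and Section 4 gives an example. All proofs are in Appendix A. The proof of the main result, Theorem 3.5, consists of A.1 and A.4 only.

## 2 Notations and Models

### 2.1 Objective Functions

We write $F$ for a multi-linear form and $p$ for an arbitrary polynomial. We write $f(z^1,\dots,z^s)$ for a polynomial that is homogeneous of degree $d_k\ge1$ in each vector $z^k$. Spreading each coefficient evenly over the orderings of its monomial gives
$$f(z^1,\dots,z^s)=F(\underbrace{z^1,\dots,z^1}_{d_1},\dots,\underbrace{z^s,\dots,z^s}_{d_s}), \tag{2}$$
where $F$ is multi-linear and symmetric within each group of arguments. A polynomial is *square-free* in a vector if it is affine in each coordinate of that vector. All degrees are fixed constants.

### 2.2 Decision Variables

Binary variables range over $\mathbb B^n=\{1,-1\}^n$. Spherical variables range over $\mathbb S^m=\{y\in\mathbb R^m:\|y\|=1\}$, with the Euclidean norm, and are handled in real arithmetic.

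### 2.3 The Models

Let $n_1\le\dots\le n_d$ and $m_1\le\dots\le m_{d'}$ in the first two of the following problems.
$$\begin{array}{lll}
(T)&\max\ F(x^1,\dots,x^d),& x^k\in\mathbb B^{n_k},\quad d\ge2;\\[2pt]
(T)'&\max\ F(x^1,\dots,x^d,y^1,\dots,y^{d'}),& x^k\in\mathbb B^{n_k},\ y^\ell\in\mathbb S^{m_\ell},\quad d,d'\ge1;\\[2pt]
(G)&\max\ f(z^1,\dots,z^s),& z^1\text{ binary, each other }z^k\text{ binary or spherical};\\[2pt]
(P)&\max\ p(x),& x\in\mathbb B^n,\quad \deg p\le d,\quad d\ge2.
\end{array}$$
In $(G)$ the total degree $D=d_1+\dots+d_s$ is at least $2$. This model contains Problems $(H)$, $(M)$, $(H)'$ and $(M)'$ of [6]. Its *relaxation* gives each argument of $F$ in (2) a variable of its own. After reordering, the relaxation is an instance of $(T)$ or $(T)'$.

### 2.4 Approximation Ratios

Let $v_{\max}$ and $v_{\min}$ be the largest and smallest feasible values of an objective $g$. A feasible point $z$ achieves

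- *ratio* $\tau$ if $g(z)\ge\tau v_{\max}\ge0$;
- *relative ratio* $\tau$ if $g(z)-v_{\min}\ge\tau(v_{\max}-v_{\min})$.

We use two published results. The second is needed only for spherical variables.

**Theorem 2.1 (Alon and Naor [2]).** *For real matrices $Q$, the problem of maximizing $x^{\mathrm T}Qy$ over binary $x$ and $y$ admits ratio $\kappa:=\frac2\pi\ln(1+\sqrt2)$.*

**Theorem 2.2 (Nesterov [9]).** *For positive semidefinite matrices $M$, the problem of maximizing $x^{\mathrm T}Mx$ over binary $x$ admits ratio $2/\pi$.*

Both algorithms solve a semidefinite program to a prescribed accuracy and round at random. Accordingly, "admits (relative) ratio $\tau$" has its usual meaning for such algorithms: for each fixed $\varepsilon>0$, a polynomial-time algorithm achieves $(1-\varepsilon)\tau$ with probability at least $1-\varepsilon$.

Each of our reductions is deterministic and needs one particular call to one of these algorithms to succeed. We assume in the proofs that it does, and we omit the factor $1-\varepsilon$, which carries through unchanged.

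## 3 The Approximation Ratios

### 3.1 Multi-linear Forms in Binary Variables

**Theorem 3.1.** *Problem $(T)$ admits ratio $\rho_T:=\kappa\,(n_1\cdots n_{d-2})^{-1/2}$.*

The ratio in [6, Theorem 3.1] is $(2/\pi)^{d-2}\rho_T$. The algorithm of [6] solves one large semidefinite program. Ours solves at most $2^{d-2}n_1\cdots n_{d-2}$ small ones, one for each way of choosing $d-2$ arguments from the following sets.

**Lemma 3.2.** *One can construct in polynomial time a set $H_n\subseteq\mathbb B^n$ with fewer than $2n$ elements such that*
$$|a^{\mathrm T}x|\le\sqrt n\,\max_{h\in H_n}|a^{\mathrm T}h|\qquad\text{for all }a\in\mathbb R^n,\ x\in\mathbb B^n.$$

### 3.2 Homogeneous Polynomials in Binary and Mixed Variables

The two theorems of this subsection are not needed for Problem $(P)$.

**Theorem 3.3.** *Problem $(T)'$ admits ratio $\rho'_T:=\sqrt{2/\pi}\,(n_1\cdots n_{d-1}\,m_1\cdots m_{d'-1})^{-1/2}$.*

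The ratio in [6, Proposition 3.7 and Theorem 3.8] is $(2/\pi)^{d-1}\rho_T'$.

**Theorem 3.4.** *In Problem $(G)$, let $f$ be square-free in each binary vector. Let $\rho$ be the ratio that Theorem 3.1 or 3.3 gives for the relaxation, and let $\gamma=\prod_k d_k!\,d_k^{-d_k}$. Then $(G)$ admits relative ratio $\gamma\rho$. If some $d_k$ is odd, it also admits ratio $\gamma\rho$.*

Each ratio in Theorems 3.2, 3.3, 3.5, 3.6 and 3.9–3.12 of [6] equals $\gamma$ times the ratio obtained there for the relaxation. Theorem 3.4 therefore implies all eight.

### 3.3 Inhomogeneous Polynomials in Binary Variables

**Theorem 3.5.** *For every fixed $d\ge2$, Problem $(P)$ admits relative ratio*
$$\sigma_d:=\frac\kappa2\cdot\frac{d!}{(2d)^d}\,(n+1)^{-\frac{d-2}2}.$$

Since $(d/2)^d\ge d/2\ge(d+1)/3$, comparison with (1) gives
$$\frac{\sigma_d}{\tau_P}=2(1+e)\,\pi^{d-2}\,\frac{(d/2)^d}{d+1}\ \ge\ \frac{2(1+e)}3\ >\ 2 .$$
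Thus Theorem 3.5 implies [6, Theorem 3.14] with its exact constant, and leaves room to absorb the factor $1-\varepsilon$.

For $x\in\mathbb R^n$ write $\bar x=(x,1)\in\mathbb R^{n+1}$. Pad each monomial of $p$ to degree $d$ with a new variable and apply (2). This gives a symmetric $d$-linear form $F$ on $\mathbb R^{n+1}$ with
$$F(\bar x,\dots,\bar x)=p(x)\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$
The following identity leads back from $F$ to $p$. Here $[d]=\{1,\dots,d\}$.

**Lemma 3.6.** *Let $u^1,\dots,u^d\in\mathbb R^n$. For nonempty $S\subseteq[d]$ put $u_S=\frac1{|S|}\sum_{k\in S}u^k$, and put $u_\emptyset=0$. Then*
$$d!\,F(\bar u^1,\dots,\bar u^d)=\sum_{S\subseteq[d]}(-1)^{d-|S|}\,|S|^d\,p(u_S).$$

The algorithm applies Theorem 3.1 to $F$, rounds the $2^d$ resulting points $u_S$, and keeps the best. In odd degree, passing to the even part of $p$ gains a further factor of order $\sqrt n$.

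**Corollary 3.7.** *For every fixed odd $d\ge3$, Problem $(P)$ admits relative ratio $\sigma_{d-1}/2=\Omega(n^{-(d-3)/2})$.*

## 4 An Example of Application

Consider a hypergraph on $n$ vertices whose hyperedges have size at most $d$ and carry real weights $w_e$ of either sign. We seek a vertex set that maximizes the total weight of the hyperedges it contains. This is Problem $(P)$ with
$$p(x)=\sum_e w_e\prod_{i\in e}\frac{1+x_i}2 .$$
For $d=3$, the relative ratio (1) has order $n^{-1/2}$, whereas Corollary 3.7 gives the constant $\kappa/32$.

## A Proofs of the Results

Negating one argument negates a multi-linear form. Hence in $(T)$ and $(T)'$ the maximum of $F$ equals the maximum of $|F|$.

### A.1 Proofs of Lemma 3.2 and Theorem 3.1

*Proof of Lemma 3.2.* Choose $N=2^r$ with $n\le N<2n$. The Hadamard matrix $\big((-1)^{i^{\mathrm T}j}\big)_{i,j\in\{0,1\}^r}$ has orthogonal columns. Keep $n$ of its columns, and let $H_n$ consist of the resulting rows. By orthogonality, the mean of $(a^{\mathrm T}h)^2$ over the $N$ rows is $\|a\|^2$. Therefore
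$$|a^{\mathrm T}x|\le\sqrt n\,\|a\|\le\sqrt n\max_{h\in H_n}|a^{\mathrm T}h|. \qquad\square$$

*Proof of Theorem 3.1.* For every tuple $(h^1,\dots,h^{d-2})\in H_{n_1}\times\dots\times H_{n_{d-2}}$, apply Theorem 2.1 to the bilinear form $F(h^1,\dots,h^{d-2},\cdot,\cdot)$. Return the best solution found.

To analyze this, start from an optimal solution $(x^1,\dots,x^d)$. Since $F$ is linear in each argument, Lemma 3.2 lets us replace $x^k$ by some $h^k\in H_{n_k}$ while dividing $|F|$ by at most $\sqrt{n_k}$. Do this for $k=1,\dots,d-2$ in turn. For the resulting tuple, the bilinear form has maximum at least $(n_1\cdots n_{d-2})^{-1/2}v_{\max}$, and Theorem 2.1 recovers a fraction $\kappa$ of it. $\square$

We also need the standard rounding step, which appears in [6] as well.

**Lemma A.1.** *If $g$ is square-free and $z\in[-1,1]^n$, then points $x',x''\in\mathbb B^n$ with $g(x')\le g(z)\le g(x'')$ can be found in polynomial time.*

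*Proof.* The function $g$ is affine in each coordinate. To get $x''$, move the coordinates one at a time to an endpoint of $[-1,1]$ without decreasing $g$. To get $x'$, do the same for $-g$. $\square$

We call $x''$ the *rounding* of $z$.

### A.2 Proof of Theorem 3.3

*Proof.* For $y\in\mathbb S^m$ we have $|a^{\mathrm T}y|\le\|a\|\le\sqrt m\max_i|a_i|$. So on a sphere the coordinate vectors play the role of $H_n$. Enumerate all arguments except $x^d$ and $y^{d'}$ as in A.1. For some choice, the remaining form $x^{\mathrm T}Qy$ has maximum at least $(n_1\cdots n_{d-1}m_1\cdots m_{d'-1})^{-1/2}v_{\max}$.

For given $x$, the best $y$ is a unit vector along $Q^{\mathrm T}x$, and its value is $(x^{\mathrm T}QQ^{\mathrm T}x)^{1/2}$. As observed in [6], Theorem 2.2 then gives ratio $\sqrt{2/\pi}$ for the remaining problem. $\square$

### A.3 Proof of Theorem 3.4

*Proof.* We use signed polarization, as in [6]. First, Lemma A.1 extends to any $z$ whose binary blocks lie in their boxes and whose spherical blocks lie in their unit balls. Indeed, write each spherical block as $z^k=\lambda_ky^k$ with $\lambda_k\in[0,1]$ and $\|y^k\|=1$. Replace each such $z^k$ by $y^k$, and multiply $z^1$ by $(\prod_k\lambda_k^{d_k})^{1/d_1}\in[0,1]$. This leaves $f$ unchanged, and Lemma A.1 now applies to the binary coordinates.

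Let $u=(u^{k,j})$, with $k\le s$ and $j\le d_k$, be the approximate solution of the relaxation. With $\max|f|$ taken over the feasible set,
$$F(u)\ \ge\ \rho\max|f|\ \ge\ \tfrac\rho2\,(v_{\max}-v_{\min}).$$
For $\xi=(\xi_{k,j})\in\mathbb B^D$ put $z^k(\xi)=\frac1{d_k}\sum_j\xi_{k,j}u^{k,j}$ and $\chi(\xi)=\prod_{k,j}\xi_{k,j}$. Expand $\chi(\xi)f(z(\xi))$ by (2) and average over $\xi$. Only the terms that use each $u^{k,j}$ exactly once survive, so
$$\mathsf E\,[\chi(\xi)f(z(\xi))]=\gamma F(u). \tag{4}$$

Let $\hat z$ be the best of the roundings of the $2^D$ points $z(\xi)$. Every $f(z(\xi))$ lies in $[v_{\min},f(\hat z)]$, and $\chi$ takes each sign equally often. So (4) gives $\gamma F(u)\le\frac12(f(\hat z)-v_{\min})$, which proves the relative ratio.

If $d_k$ is odd, negating $\xi_{k,1},\dots,\xi_{k,d_k}$ negates $f(z(\xi))$. Hence $|f(z(\xi))|\le f(\hat z)$ for all $\xi$, and (4) gives $f(\hat z)\ge\gamma F(u)\ge\gamma\rho\max|f|$. $\square$

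### A.4 Proofs of Lemma 3.6 and Theorem 3.5

*Proof of Lemma 3.6.* Since $|S|\,\bar u_S=\sum_{k\in S}\bar u^k$, equation (3) gives
$$|S|^d\,p(u_S)=\sum_{k_1,\dots,k_d\in S}F(\bar u^{k_1},\dots,\bar u^{k_d}).$$
In the alternating sum over $S$, a term with $\{k_1,\dots,k_d\}=K$ receives the coefficient $\sum_{S\supseteq K}(-1)^{d-|S|}$. This is $1$ if $K=[d]$ and $0$ otherwise. By symmetry, each of the $d!$ terms with $K=[d]$ equals $F(\bar u^1,\dots,\bar u^d)$. $\square$

*Proof of Theorem 3.5.* By using $x_i^2=1$ and subtracting a constant, we may assume that $p$ is square-free and $p(0)=0$. Let $F$ be as in (3), and put $\rho=\kappa(n+1)^{-(d-2)/2}$.

Apply Theorem 3.1 to $F$, and negate each output vector whose last coordinate is $-1$. This does not change $|F|$. The vectors now have the form $\bar u^1,\dots,\bar u^d$ with $u^k\in\mathbb B^n$, and by (3),
$$|F(\bar u^1,\dots,\bar u^d)|\ \ge\ \rho\max_{x\in\mathbb B^n}|p(x)|\ \ge\ \tfrac\rho2\,(v_{\max}-v_{\min}). \tag{5}$$

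All $2^d$ points $u_S$ lie in $[-1,1]^n$. Output the best of their roundings, $\hat x$. By Lemma A.1, the interval $[v_{\min},p(\hat x)]$ contains every $p(u_S)$, including $p(u_\emptyset)=0$. Hence $|p(u_S)|\le p(\hat x)-v_{\min}$ for every $S$, and Lemma 3.6 gives
$$d!\,|F(\bar u^1,\dots,\bar u^d)|\ \le\ 2^dd^d\,\big(p(\hat x)-v_{\min}\big). \tag{6}$$
Together, (5) and (6) give $p(\hat x)-v_{\min}\ge\sigma_d\,(v_{\max}-v_{\min})$. $\square$

### A.5 Proof of Corollary 3.7

*Proof.* The even part $g(x)=\frac12(p(x)+p(-x))$ has degree at most $d-1$. Its extreme values on $\mathbb B^n$ satisfy $g_{\min}\ge v_{\min}$ and $g_{\max}\ge\frac12(v_{\max}+v_{\min})$.

Theorem 3.5 finds $x\in\mathbb B^n$ with $g(x)-g_{\min}\ge\sigma_{d-1}(g_{\max}-g_{\min})$. Adding the inequality $g_{\min}-v_{\min}\ge\sigma_{d-1}(g_{\min}-v_{\min})$ gives
$$g(x)-v_{\min}\ \ge\ \sigma_{d-1}\,(g_{\max}-v_{\min})\ \ge\ \tfrac12\,\sigma_{d-1}\,(v_{\max}-v_{\min}).$$
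Output whichever of $x$ and $-x$ has the larger value of $p$. That value is at least $g(x)$. $\square$
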